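# A Short Proof of Exponential Convergence for Mean-Field Langevin Dynamics of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics for two-layer ReLU networks were recently shown to converge exponentially for every positive weight decay and temperature, at a rate polynomial in the temperature. The main difficulty is to bound the dissipation from below when the Gibbs potential is barely coercive or not coercive at all. We obtain this bound from the fundamental theorem of calculus, applied along rays from the origin and then along one family of parallel lines. No Hardy, Brascamp–Lieb or Poincaré inequality is needed. The result is a short proof of the whole theorem, including the existence of trajectories and of the minimizer. The rate is fully explicit, and its temperature exponent in input dimension $d$ improves from $(d+4)(d+8)/6$ to $(d+4)\max\{d+2,6\}/6$.

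## 1 Introduction

Noisy gradient training of an infinitely wide two-layer network is described by mean-field Langevin dynamics (MFLD), the Wasserstein gradient flow of an entropy-regularized risk (Mei et al., 2018; Hu et al., 2021). For bounded smooth features, this free energy converges exponentially because the associated Gibbs distributions satisfy a uniform log-Sobolev inequality, or LSI (Nitanda et al., 2022; Chizat, 2022).

A ReLU neuron with both layers trained grows quadratically in its parameters. It can overpower the weight decay, and then there is no Gibbs distribution. Anonymous (2026) overcame this obstacle by distinguishing two regimes. A sufficiently coercive potential gives an LSI, and any other potential forces the dissipation to be large. The second statement is the core of that work. Its proof studies the Dirichlet energy of a square-root density through a weighted Hardy inequality, the Brascamp–Lieb inequality, a Neumann Poincaré inequality, variance estimates and a comparison along a tube. It is natural to ask:

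*Can the dissipation bound be read directly from the first-order equation for the density?*

We show that it can. The dissipation controls the $L^1$ norm of the probability current, and the density cannot drop along a nearly downhill segment unless there is current on that segment. Along rays, this shows that a small current leaves mass near the origin. Along lines parallel to the least coercive direction, it shows that this mass forces a large second moment. Each application takes a few lines (Section 4.1).

We retain the two regimes, the geometric picture and the radial rescaling of Anonymous (2026), but assume no result from that paper. Appendix A gives detailed attributions.

## 2 Mean-field preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, and $B(r)$ is the centered ball of radius $r$. We write $M_k(\mu)=\int\|\theta\|^k\,d\mu$, and $\mathcal P_k$ for the probability measures with $M_k<\infty$. The quadratic Wasserstein distance is $W_2$.

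### 2.1 The model and its free energy

Let $X\sim P$ be an input in $\mathbb R^d$, $d\ge1$, and let $m$ be the regression function. Put $\bar x=(x,1)$, $p=d+2$ and $\theta=(a,v)\in\mathbb R\times\mathbb R^{d+1}=\mathbb R^p$. The feature and our choice of its weak gradient are
$$\Phi(\theta,x)=a(v^\top\bar x)_+,\qquad \nabla\Phi(\theta,x)=\big((v^\top\bar x)_+,\ a\bar x\,\mathbf 1_{\{v^\top\bar x>0\}}\big).$$
A law $\mu\in\mathcal P_2$ has output $f_\mu=\int\Phi(\theta,\cdot)\,d\mu$ and residual $q_\mu=f_\mu-m$. Given a temperature $\tau>0$ and a weight decay $\lambda>0$, its free energy is
$$\mathcal F(\mu)=\tfrac12\|q_\mu\|_{L^2(P)}^2+\tau\,\mathrm{KL}(\mu\|\gamma)\ge0,\qquad \gamma=\mathcal N(0,(\tau/\lambda)I_p).$$
For $F_0>0$, let $\mathcal S_{F_0}=\{\mu\in\mathcal P_2:\mathcal F(\mu)\le F_0\}$.

### 2.2 Potential, current and dissipation

The potential of $\mu$ and its coercivity margin are
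$$U_\mu(\theta)=\mathbb E[q_\mu(X)\Phi(\theta,X)]+\tfrac\lambda2\|\theta\|^2,\qquad \underline c_\mu=\min_{\|u\|=1}U_\mu(u).$$
The potential is locally Lipschitz, and $U_\mu(t\theta)=t^2U_\mu(\theta)$ for $t\ge0$.

A finite-energy law $\mu=\rho\,d\theta$ has the distributional current
$$J_\mu=\tau\nabla\rho+\rho\nabla U_\mu .$$
Its dissipation is $\mathcal D(\mu)=\int\|\xi\|^2d\mu$ if $J_\mu=\xi\mu$ with $\xi\in L^2(\mu;\mathbb R^p)$, and $+\infty$ otherwise. MFLD is the equation $\partial_t\mu_t=\nabla\cdot J_{\mu_t}$.

If $\mathcal D(\mu)<\infty$, then Cauchy–Schwarz and the product rule give
$$\int\|J_\mu\|\,d\theta\le\sqrt{\mathcal D(\mu)},\qquad \rho e^{U_\mu/\tau}\in W^{1,1}_{\rm loc},\qquad \tau\nabla\big(\rho e^{U_\mu/\tau}\big)=e^{U_\mu/\tau}J_\mu. \tag{2.1}$$

## 3 Assumptions and main result

The hypotheses and the notion of solution are exactly those of Anonymous (2026).

### 3.1 Data

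**Assumption 1 (Boundedness).** Almost surely, $\|X\|\le R$ and $|m(X)|\le B_m$.

**Assumption 2 (Activation regularity; Wojtowytsch, 2020, condition P4).** For all unit vectors $v,v'\in\mathbb R^{d+1}$,
$$\mathbb E\Big[\|\bar X\|\,\big|\mathbf 1_{\{v^\top\bar X>0\}}-\mathbf 1_{\{v'^\top\bar X>0\}}\big|\Big]\le L_{\rm act}\|v-v'\|.$$

### 3.2 Initial law and trajectories

**Assumption 3 (Initialization).** $\mu_0\in\mathcal P_4\cap\mathcal S_{F_0}$.

**Definition 1.** A *global energy-dissipating weak trajectory*, or simply a *trajectory*, is a narrowly continuous curve $(\mu_t)_{t\ge0}$ of finite-energy laws in $\mathcal P_2$ with the following properties. The map $t\mapsto\mathcal D(\mu_t)$ is measurable. There is a measurable field $\xi$ with $\xi_t\in L^2(\mu_t)$ and $J_{\mu_t}=\xi_t\mu_t$ for almost every $t$. Finally, for all $0\le s\le t$ and $\phi\in C_c^\infty(\mathbb R^p)$,
$$\int\phi\,d(\mu_t-\mu_s)=-\int_s^t\!\!\int\nabla\phi\cdot\xi_r\,d\mu_r\,dr, \tag{3.1}$$
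$$\mathcal F(\mu_t)+\int_s^t\mathcal D(\mu_r)\,dr\le\mathcal F(\mu_s). \tag{3.2}$$

**Proposition 1 (Existence of trajectories).** *Under Assumptions 1 and 3, some trajectory starts from $\mu_0$.*

Appendix C proves this by smoothing the feature and passing to the limit.

### 3.3 Main result

**Proposition 2 (The minimizer).** *Under Assumptions 1 and 2, $\mathcal F$ has exactly one minimizer $\mu_\star\in\mathcal P_2$.*

**Theorem 1 (Exponential convergence).** *Let Assumptions 1–3 hold, let $\tau,\lambda,F_0>0$, and define $\kappa>0$ by (4.8). Then the Polyak–Łojasiewicz (PŁ) inequality*
$$\mathcal D(\mu)\ge\kappa\big(\mathcal F(\mu)-\mathcal F(\mu_\star)\big) \tag{3.3}$$
*holds for all $\mu\in\mathcal S_{F_0}$. A trajectory from $\mu_0$ exists, and every such trajectory obeys*
$$\mathcal F(\mu_t)-\mathcal F(\mu_\star)\le e^{-\kappa(t-s)}\big(\mathcal F(\mu_s)-\mathcal F(\mu_\star)\big),\qquad 0\le s\le t. \tag{3.4}$$
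*For some $c>0$ depending only on $d,F_0,\lambda,R,B_m,L_{\rm act}$,*
$$\kappa\ge c\,\tau^{(d+4)\max\{d+2,6\}/6}\ge c\,\tau^{(d+4)(d+8)/6},\qquad 0<\tau\le1. \tag{3.5}$$

This is Theorem 1 of Anonymous (2026), with a different explicit constant $\kappa$. The rate stated there is the last expression in (3.5).

## 4 Proof of the main result

Set $\bar R=\sqrt{R^2+1}$ and
$$M=\frac{4F_0+2p\tau}{\lambda},\qquad Q=\frac{\bar RM}{2}+B_m,\qquad K=\lambda+36\,Q(\bar R+L_{\rm act}).$$
Apart from homogeneity and convexity of the loss, the PŁ inequality uses only the following bounds. Appendix B derives them from the entropy inequality and Taylor's formula.

**Lemma 1 (Uniform bounds).** *Every $\mu\in\mathcal S_{F_0}$ satisfies*
$$M_2(\mu)\le M,\qquad \|\nabla U_\mu(\theta)\|\le K\|\theta\|,\qquad |U_\mu(\theta)|\le\tfrac K2\|\theta\|^2. \tag{4.1}$$
*Moreover, there is a unit vector $u_0$ such that*
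$$U_\mu(y+su_0)\le\underline c_\mu\|y+su_0\|^2+K\|y\|^2,\qquad y\in\mathbb R^p,\ s\ge0. \tag{4.2}$$

The estimates of Sections 4.1 and 4.2 are trivial when the dissipation is infinite. In their proofs we fix $\mu=\rho\,d\theta\in\mathcal S_{F_0}$ with $\mathcal D=\mathcal D(\mu)<\infty$, and write $U=U_\mu$ and $J=J_\mu$.

### 4.1 Low-coercivity regime: integration along lines

Define
$$\delta=\sqrt{\frac\tau K},\qquad \varepsilon=\frac{\delta}{2\sqrt M},\qquad L=5\Big(\frac{M\delta}{\varepsilon^p}\Big)^{1/3},\qquad c_*=\frac{\tau}{16L^2},\qquad d_*=\Big(\frac{\tau\varepsilon^p}{112\,\delta}\Big)^2 .$$
Since $\delta^2\le\tau/\lambda\le M$, we have $\varepsilon<1$ and $\delta\le L$.

**Proposition 3 (Low coercivity forces dissipation).** *If $\mu\in\mathcal S_{F_0}$ and $\underline c_\mu\le c_*$, then $\mathcal D(\mu)\ge d_*$.*

*Proof.* Suppose that $U\le U(\theta)+\ell\tau$ on a segment $[\theta,\theta']$. Integrating the last identity in (2.1) along the segment and dividing by $e^{U(\theta)/\tau}$ gives
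$$\rho(\theta)\le e^{\ell}\Big(\rho(\theta')+\frac1\tau\int_{[\theta,\theta']}\|J\|\Big), \tag{4.3}$$
where the integral is with respect to arc length.

We use (4.3) on the rays from the origin and on the lines parallel to $u_0$. For each family, a $W^{1,1}_{\rm loc}$ function has a version that is locally absolutely continuous on almost every member, with derivative given by its weak gradient. This is the usual slicing property, in polar or Cartesian coordinates. Thus (4.3) holds on almost every member. The conclusions of the two steps below do not depend on the versions chosen.

**Step 1. Rays bring mass to the origin.** For almost every $\theta$,
$$\rho(\theta)\le\rho(\varepsilon\theta)+\frac{\|\theta\|}{\tau}\int_\varepsilon^\infty\|J(t\theta)\|\,dt. \tag{4.4}$$
To see this, move downhill along the ray. If $U(\theta)\ge0$, apply (4.3) with $\ell=0$ and $\theta'=\varepsilon\theta$. If $U(\theta)<0$, apply it with $\ell=0$ and $\theta'=t\theta$, and let $t\to\infty$ along a sequence on which $\rho(t\theta)\to0$. Such a sequence exists on almost every ray because $\rho$ is integrable.

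The ball $B(2\sqrt M)=B(\delta/\varepsilon)$ has mass at least $3/4$ by Markov's inequality. Integrate (4.4) over this ball, using
$$\int\|J(t\theta)\|\,d\theta\le t^{-p}\sqrt{\mathcal D},\qquad \int_\varepsilon^\infty t^{-p}\,dt\le\varepsilon^{1-p}.$$
After multiplication by $\varepsilon^p$, the result is
$$\tfrac34\,\varepsilon^p\le\mu(B(\delta))+\frac\delta\tau\sqrt{\mathcal D}. \tag{4.5}$$

**Step 2. Parallel lines carry it away.** Let $y\in B(\delta)$ and $0\le s\le3L$. By (4.2) and (4.1),
$$U(y+su_0)\le16L^2c_*+K\delta^2=2\tau\le U(y)+3\tau .$$
Apply (4.3) with $\ell=3$, $\theta=y$ and $\theta'=y+tu_0$, and average over $t\in[2L,3L]$. Since $\|y+tu_0\|\ge L$ for these $t$, we obtain
$$\rho(y)\le e^3\int_{\mathbb R}g(y+su_0)\,ds,\qquad g(\theta)=\frac{\|\theta\|^2\rho(\theta)}{L^3}+\frac{\|J(\theta)\|}{\tau}.$$
Every line meets $B(\delta)$ in length at most $2\delta$. Integrating over $y\in B(\delta)$ therefore gives
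$$\mu(B(\delta))\le2e^3\delta\int g\,d\theta\le 2e^3\delta\Big(\frac M{L^3}+\frac{\sqrt{\mathcal D}}\tau\Big). \tag{4.6}$$

Since $2e^3+1<42$, the bounds (4.5) and (4.6) imply
$$\varepsilon^p\le\frac{56\,\delta M}{L^3}+\frac{56\,\delta}{\tau}\sqrt{\mathcal D}\le\frac{\varepsilon^p}{2}+\frac{56\,\delta}{\tau}\sqrt{\mathcal D}.$$
Hence $\mathcal D\ge d_*$. ∎

### 4.2 Coercive regime: comparison with a Gaussian

We use the radial change of variables of Anonymous (2026). Comparing its derivative with its Jacobian at the same point improves the exponent.

Write $\mathrm{Ent}_\nu(g)=\int g\log g\,d\nu-(\int g\,d\nu)\log\int g\,d\nu$. We need the Gaussian LSI (Gross, 1975): for $\Gamma=\mathcal N(0,(\tau/K)I_p)$ and $h\in H^1(\Gamma)$,
$$\mathrm{Ent}_\Gamma(h^2)\le\frac{2\tau}{K}\int\|\nabla h\|^2d\Gamma .$$

**Proposition 4 (PŁ inequality at high coercivity).** *Let $\Lambda=K/(2c_*)$ and $k=\max\{p,6\}/2$. If $\mu\in\mathcal S_{F_0}$ and $\underline c_\mu>c_*$, then*
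$$\mathcal F(\mu)-\inf\mathcal F\le\frac{2\Lambda^k}{K}\,\mathcal D(\mu).$$

*Proof.* The probability measure $\nu\propto e^{-U/\tau}d\theta$ is now well defined. For every finite-energy $\pi\in\mathcal P_2$, expanding the square loss gives
$$\mathcal F(\mu)-\mathcal F(\pi)=\tau\,\mathrm{KL}(\mu\|\nu)-\tau\,\mathrm{KL}(\pi\|\nu)-\tfrac12\|f_\mu-f_\pi\|^2_{L^2(P)}\le\tau\,\mathrm{KL}(\mu\|\nu). \tag{4.7}$$

Define
$$b(z)=\Big(\frac{K\|z\|^2}{2U(z)}\Big)^{1/2}\in[1,\sqrt\Lambda],\qquad T(z)=b(z)z,$$
so that $U(T(z))=K\|z\|^2/2$. The function $b$ is constant on rays, so
$$\nabla b=b\Big(\frac z{\|z\|^2}-\frac{\nabla U}{2U}\Big)$$
is orthogonal to $z$. Projecting onto $z^\perp$ and using (4.1) gives $\|z\|\|\nabla b\|\le b^3$. Thus $T$ is bi-Lipschitz, with inverse $\theta\mapsto\theta/b(\theta)$, and $DT=bI+z\nabla b^\top$ satisfies
$$\det DT=b^p,\qquad \|DT\|_{\rm op}\le2b^3 .$$
In particular, $\int g\,d\nu=Z^{-1}\int(g\circ T)\,b^p\,d\Gamma$, where $Z=\int b^p\,d\Gamma$.

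As in Holley & Stroock (1987), we use the formula $\mathrm{Ent}_\nu(g)=\inf_{t>0}\int(g\log(g/t)-g+t)\,d\nu$, whose integrand is nonnegative. For $h\in H^1(\nu)$ it yields
$$\mathrm{Ent}_\nu(h^2)\le\frac{\Lambda^{p/2}}{Z}\mathrm{Ent}_\Gamma(h^2\circ T)\le\frac{8\tau\Lambda^{p/2}}{KZ}\int b^6\,\|(\nabla h)\circ T\|^2d\Gamma\le\frac{8\tau\Lambda^{k}}{K}\int\|\nabla h\|^2d\nu .$$
The last step uses $b^6\le\Lambda^{k-p/2}b^p$.

Take $h=(d\mu/d\nu+\eta)^{1/2}$ with $\eta>0$. By (2.1), $\int\|\nabla h\|^2d\nu\le\mathcal D/(4\tau^2)$. Letting $\eta\downarrow0$ gives $\tau\,\mathrm{KL}(\mu\|\nu)\le2\Lambda^k\mathcal D/K$, and (4.7) completes the proof. ∎

### 4.3 Exponential convergence and the minimizer

*Proof of Theorem 1 and Proposition 2.* On $\mathcal S_{F_0}$, the gap $\mathcal F-\inf\mathcal F$ is at most $F_0$. Propositions 3 and 4 therefore give $\mathcal D\ge\kappa(\mathcal F-\inf\mathcal F)$ there, with
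$$\kappa=\min\Big\{\frac{d_*}{F_0},\ \frac K2\Big(\frac{2c_*}{K}\Big)^{\max\{p,6\}/2}\Big\}. \tag{4.8}$$

**Decay.** Proposition 1 provides a trajectory from $\mu_0$. Along any such trajectory, $E(t)=\mathcal F(\mu_t)-\inf\mathcal F$ is nonincreasing, so $\mu_t\in\mathcal S_{F_0}$. Then (3.2) gives $(1+\kappa(t-s))E(t)\le E(s)$. Apply this on $n$ equal subintervals of $[s,t]$ and let $n\to\infty$ to get $E(t)\le e^{-\kappa(t-s)}E(s)$.

**The minimizer.** A narrowly continuous solution in $\mathcal P_2$ of the continuity equation (3.1) satisfies $W_2(\mu_s,\mu_t)\le\int_s^t\|\xi_r\|_{L^2(\mu_r)}dr$ (Ambrosio et al., 2005, Theorem 8.3.1). Hence
$$W_2^2(\mu_n,\mu_{n+1})\le\int_n^{n+1}\mathcal D(\mu_r)\,dr\le E(n)\le F_0e^{-\kappa n},$$
so $\mu_n$ converges in $W_2$ to some $\mu_\star\in\mathcal P_2$. Since $\Phi(\cdot,x)$ is continuous with quadratic growth, $f_{\mu_n}\to f_{\mu_\star}$ pointwise. Fatou's lemma and lower semicontinuity of relative entropy give $\mathcal F(\mu_\star)=\inf\mathcal F$. The minimizer is unique because the loss is convex and relative entropy is strictly convex.

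This proves (3.3) and (3.4). It also proves Proposition 2, since Assumption 3 holds for $\mu_0=\gamma$ and any $F_0>\mathcal F(\gamma)$.

**The rate.** For $0<\tau\le1$, the constants $M$ and $K$ lie between positive bounds independent of $\tau$. Up to such factors,
$$\delta\asymp\varepsilon\asymp\tau^{1/2},\qquad L\asymp\tau^{-(p-1)/6},\qquad c_*\asymp\tau^{(p+2)/3},\qquad d_*\asymp\tau^{p+1}.$$
The two entries of (4.8) thus have exponents $p+1$ and $(p+2)\max\{p,6\}/6$. The second is larger, and substituting $p=d+2$ gives (3.5). ∎

## 5 Concluding remarks

The low-coercivity regime requires only the $L^1$ norm of the current, and the Gaussian LSI is the only functional inequality used in the proof. The $L^1$ argument has a small cost. Our intermediate bound $d_*\asymp\tau^{p+1}$ is weaker than the bound $\tau^{2+\max\{p/2,\,2(p-1)/3\}}$ of Anonymous (2026). This does not affect the theorem, because the coercive regime determines the low-temperature rate in both proofs. We make no claim that the exponent in (3.5) is optimal.

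## A Related work

**Exact ReLU networks.** The theorem is due to Anonymous (2026), whose proof is the only earlier one known to us. We take from it the split into two regimes, the bounds of Lemma 1, the radial rescaling and the form of the Gronwall step. We also take the idea of comparing mass near the origin with mass far along a minimizing ray, together with the scales $\delta$ and $L$.

Our main contribution is the proof of Proposition 3, which replaces Lemmas 6–14 of that paper. In particular, (4.4) treats both signs of the potential at once and replaces its entire entrance estimate. The sharper exponent in Proposition 4 is also new. For trajectories, we use a standard compactness scheme in place of the Girsanov construction, path-space entropy contraction and time reversal used there.

**Mean-field Langevin dynamics.** The comparison (4.7) and its combination with an LSI come from Nitanda et al. (2022) and Chizat (2022). Zhang et al. (2022) allow unbounded smooth features under a suitably confining regularizer. Wang & Chizat (2026) study local convergence rates.

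**Path and gradient-flow arguments.** Integrating a gradient along paths of controlled height, and then measuring their overlap, is a classical way to bound spectral gaps (Holley et al., 1989; Diaconis & Stroock, 1991). Section 4.1 is an $L^1$ version for a weight that need not be integrable. Inequality (4.5) is analogous to the monotonicity formula for mass ratios (Allard, 1972). Deducing finite length from a gradient inequality is Łojasiewicz's argument, which appears in Wasserstein space in Otto & Villani (2000).

## B Proof of Lemma 1

**Moment and growth bounds.** Apply the entropy inequality $\int g\,d\mu\le\mathrm{KL}(\mu\|\gamma)+\log\int e^g d\gamma$ to $g=\lambda\|\theta\|^2/(4\tau)$. Since $\int e^gd\gamma=2^{p/2}$,
$$\lambda M_2(\mu)\le4\tau\,\mathrm{KL}(\mu\|\gamma)+2p\tau. \tag{B.1}$$
Thus $M_2(\mu)\le M$. For $\|x\|\le R$, we have $|\Phi|\le\bar R\|\theta\|^2/2$ and $\|\nabla\Phi\|\le\bar R\|\theta\|$. Hence $|q_\mu(X)|\le Q$, and (4.1) follows from $K\ge\lambda+\bar RQ$.

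**The bound along a ray.** The function $H(v)=\mathbb E[q_\mu(X)(v^\top\bar X)_+]$ is one-homogeneous and $\bar RQ$-Lipschitz. Its weak gradient $\mathbb E[q_\mu(X)\bar X\mathbf 1_{\{v^\top\bar X>0\}}]$ is constant on rays. By Assumption 2, this gradient is $2QL_{\rm act}$-Lipschitz on $\{\|v\|\ge1/2\}$.

Let $A=\max_{\|v\|=1}|H(v)|\le\bar RQ$, attained at $\omega$, and put
$$G(\theta)=aH(v)+\tfrac A2\|\theta\|^2 .$$
Then $0\le G\le A\|\theta\|^2$, and $G$ vanishes at $u_0=(\pm1,\omega)/\sqrt2$ for a suitable sign. It follows that $\underline c_\mu=(\lambda-A)/2$ and $U_\mu=\underline c_\mu\|\theta\|^2+G$. By homogeneity and continuity, (4.2) reduces to $G(u_0+y)\le K\|y\|^2$.

If $\|y\|\ge1/5$, then $\|u_0+y\|\le6\|y\|$, so $G(u_0+y)\le36A\|y\|^2\le K\|y\|^2$.

Within distance $1/5$ of $u_0$, we have $|a|\le1$ and $\|v\|\ge1/2$. There $\nabla G=(H(v),a\nabla H(v))+A\theta$ is Lipschitz with constant at most $2Q(\bar R+L_{\rm act})\le K$. Both $G$ and $\nabla G$ vanish at the minimum point $u_0$, so Taylor's formula gives the bound. ∎

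## C Proof of Proposition 1

We use two standard facts.

**(a) Smooth features.** Replace $\Phi$ by a feature that is smooth in $\theta$ and bounded along with each of its $\theta$-derivatives, uniformly for $\|x\|\le R$. Define $U$, $\mathcal F$, $J$ and $\mathcal D$ accordingly. From any finite-energy law in $\mathcal P_2$, the equation
$$d\theta_t=-\nabla U_{\mu_t}(\theta_t)\,dt+\sqrt{2\tau}\,dW_t,\qquad\mu_t=\mathrm{Law}(\theta_t),$$
has a global solution whose marginals satisfy (3.1) and (3.2). See Chizat (2022, Section 2.4, equation (15) and Proposition 5.1) and Ambrosio & Savaré (2007, Theorem 5.3).

**(b) Entropy chain rule.** Let $\mu_t=\rho_t\,d\theta\in\mathcal P_2$ be a narrowly continuous solution of (3.1) on a bounded open time interval. Suppose that $\xi_t$ and $\nabla\log\rho_t=\nabla\rho_t/\rho_t$ belong to $L^2(d\mu_t\,dt)$. Then $t\mapsto\int\rho_t\log\rho_t$ is absolutely continuous, with derivative $-\int\nabla\log\rho_t\cdot\xi_t\,d\mu_t$. See Chizat (2022, Lemma 2.2) and Ambrosio & Savaré (2007, Theorem 4.16 and Section 4.4.E).

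### C.1 Approximation

Choose $\chi\in C_c^\infty(\mathbb R^p)$ equal to $1$ near the origin. Choose a smooth convex $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. Set
$$\Phi_n(\theta,x)=\chi(\theta/n)\,a\,\sigma(nv^\top\bar x)/n .$$
Then $\Phi_n\to\Phi$ and $\nabla\Phi_n\to\nabla\Phi$ pointwise, with $|\Phi_n|\le C\|\theta\|^2$ and $\|\nabla\Phi_n\|\le C\|\theta\|$ for $\|x\|\le R$. Constants in this appendix do not depend on $n$.

Let $\mu^n_t$ be the flow from $\mu_0$ given by (a). Denote its free energy, dissipation, residual, potential and current by $\mathcal F_n$, $\mathcal D_n$, $q^n_t$, $U^n_t$ and $J^n_t$. We have
$$\mathcal F_n(\mu^n_t)+\int_0^t\mathcal D_n(\mu_r^n)\,dr\le\mathcal F_n(\mu_0)\longrightarrow\mathcal F(\mu_0). \tag{C.1}$$
This bounds $\mathrm{KL}(\mu^n_t\|\gamma)$ uniformly. By (B.1), it also bounds $M_2(\mu^n_t)$ and hence $q^n_t$, so $\|\nabla U^n_t(\theta)\|\le C\|\theta\|$. Gronwall's inequality for the SDE and the hypothesis $\mu_0\in\mathcal P_4$ now give
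$$M_4(\mu^n_t)\le C_N,\qquad W_2(\mu^n_s,\mu^n_t)\le C_N|t-s|^{1/2},\qquad s,t\in[0,N].$$
By Arzelà–Ascoli, a subsequence converges in $W_2$, locally uniformly in time, to a continuous curve $(\mu_t)$.

### C.2 Passage to the limit

For each $t$, the entropy bound makes the densities $d\mu^n_t/d\gamma$ uniformly integrable, so they converge weakly in $L^1(\gamma)$. Consequently,
$$g_n\to g\ \text{pointwise},\quad |g_n|\le C(1+\|\theta\|^2)\quad\Longrightarrow\quad\int g_n\,d\mu^n_t\to\int g\,d\mu_t. \tag{C.2}$$
Indeed, Egorov's theorem and uniform integrability give convergence on each ball, and the fourth moments control the tails.

Taking $g_n=\Phi_n(\cdot,x)$ shows that $q^n_t\to q_{\mu_t}$ boundedly, $P$-almost everywhere. Thus $\nabla U^n_t\to\nabla U_{\mu_t}$ pointwise. Also, (C.1) and lower semicontinuity of relative entropy give
$$\mathcal F(\mu_t)\le\mathcal F(\mu_0). \tag{C.3}$$

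For a test field $\zeta$, another application of (C.2) gives
$$\langle J^n_t,\zeta\rangle=\int(\zeta\cdot\nabla U^n_t-\tau\nabla\cdot\zeta)\,d\mu^n_t\longrightarrow\langle J_{\mu_t},\zeta\rangle,$$
boundedly in $t$. For a space-time test field, (C.1) and Cauchy–Schwarz give $|\int\langle J^n_t,\zeta_t\rangle dt|\le C\|\zeta\|_{L^2(d\mu^n_tdt)}$, and this inequality passes to the limit.

The Riesz representation theorem now provides $\xi\in L^2(d\mu_t\,dt)$ with $J_{\mu_t}=\xi_t\mu_t$ for almost every $t$. In particular, $t\mapsto\mathcal D(\mu_t)$ is measurable. Equation (3.1) passes to the limit as well.

### C.3 Energy dissipation

Write $\mu_t=\rho_t\,d\theta$. The field $\tau\nabla\log\rho_t=\xi_t-\nabla U_{\mu_t}$ lies in $L^2(d\mu_t\,dt)$ on bounded time intervals, so (b) applies.

Test (3.1) with $\Phi_n(\cdot,x)$ and with $\chi(\theta/n)\|\theta\|^2$. Dominated convergence extends (3.1) to $\phi=\Phi(\cdot,x)$ and $\phi=\|\theta\|^2$. Hence $f_{\mu_t}(x)$ and $M_2(\mu_t)$ are locally absolutely continuous in $t$, with derivatives bounded by $C\|\xi_t\|_{L^2(\mu_t)}$. The scalar chain rule and Fubini's theorem give
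$$\frac d{dt}\Big(\tfrac12\|q_{\mu_t}\|_{L^2(P)}^2+\tfrac\lambda2M_2(\mu_t)\Big)=-\int\nabla U_{\mu_t}\cdot\xi_t\,d\mu_t .$$
Adding $\tau$ times the entropy derivative from (b) and integrating proves (3.2), with equality, for $0<s\le t$. The case $s=0$ follows by letting $s\downarrow0$ and using (C.3). ∎
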